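# The Price of Multiple Objectives in Pareto Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Designers often want the whole trade-off among several expensive objectives. We ask how many times more evaluations this takes than optimizing one of them. We use the setting of the ε-PAL algorithm: a finite design space, $m\ge2$ objectives of norm at most $B$ for a kernel bounded by one, and evaluations that reveal all objectives. The noise is independent and Gaussian, with standard deviation $\sigma\ge\epsilon$. The baseline is the minimax cost of optimizing one objective to a fixed fraction of $\epsilon$, plus the cost $\sigma^2/\epsilon^2$ of measuring one design. The *price of multiple objectives* is the largest ratio, over design spaces and kernels, of the minimax cost of an $\epsilon$-accurate Pareto set to this baseline.

For $\epsilon\le B/100$ and $\log m\le B^2/\epsilon^2$, we prove that the price is $\Theta(mB^2/\epsilon^2)$, with absolute constants. The upper bound is a black-box reduction, and the lower bound holds for all adaptive algorithms. We prove two further results for small $\epsilon/B$. The squared exponential kernel alone forces a price of $\Omega(mB/\epsilon)$. For fixed $m$, optimizing all weighted sums of the objectives has price $(B/\epsilon)^{\min\{(m-1)/2,\,2\}}$, up to logarithmic factors. Our lower bounds use design spaces whose dimension grows polynomially in $m$ and $B/\epsilon$.

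**Keywords:** multi-objective optimization, active learning, Pareto optimality, sample complexity, scalarization

## 1. Introduction

An engineer who tunes a circuit for speed can reasonably ask what it would cost to learn the full trade-off between speed, area and energy. Each synthesis run reports all three quantities, so one might hope that the additional objectives come almost for free.

Zuluaga, Krause and Püschel (2016) formalized the multi-objective task as finding an *$\epsilon$-accurate Pareto set*. They gave an algorithm, ε-PAL, for objectives of bounded norm in a reproducing kernel Hilbert space (RKHS). Their bound has the same form for every number $m$ of objectives, with the information gain of one objective multiplied by $m$. Later bounds for linear models depend on $m$ only through a logarithm (Kim et al., 2023; Kone et al., 2025).

These results compare the two tasks through upper bounds. On a given design space, however, the best single-objective algorithm can be far cheaper than such bounds indicate. A natural goal for any improvement of ε-PAL is therefore to come close to the *true* single-objective cost on every design space. We determine how close one can come.

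For one objective, it is enough to search the extreme points of the design space in its feature representation. Pareto-optimal designs can lie in the interior. This is the familiar reason why weighted sums miss parts of the front, and it is the reason Zuluaga et al. give for avoiding scalarization. We show that these interior designs can also be much more expensive to find.

### 1.1 Main Contributions

The price is defined in Section 2.3. Throughout, the noise is independent and Gaussian, $\epsilon\le\sigma$, and $\epsilon/B$ is sufficiently small.

- We turn any single-objective optimizer into an algorithm for $\epsilon$-accurate Pareto sets. It makes $O(m(B^2/\epsilon^2+\log m))$ calls at accuracy $\epsilon/60$ and needs no convexity.
- We construct high-dimensional design spaces on which every algorithm pays a factor $\Omega(mB^2/\epsilon^2)$. The reduction is thus optimal up to an absolute constant when $\log m\le B^2/\epsilon^2$. For $m=2$, the lower bound holds even if one objective is known and there are at most four Pareto-optimal objective vectors.
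- We prove a lower bound of $\Omega(mB/\epsilon)$ on the price for the squared exponential kernel, again in high dimension.
- For fixed $m$, we determine the price of optimizing all weighted sums, up to logarithmic factors. Its exponent in $B/\epsilon$ is $\frac12$, $1$ and $\frac32$ for two, three and four objectives, and $2$ from five on.

### 1.2 Organization

Section 2 defines the problem. Section 3 describes the reduction and the hard design space. Section 4 states the theorems, and Section 5 discusses their scope. Section 6 covers related work, and Section 7 concludes. All proofs are in the Appendix.

## 2. Background and Problem Statement

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_m,C_m$ may depend on $m$.

### 2.1 $\epsilon$-Pareto Optimality

Let $E$ be a finite design space, and let $\boldsymbol f=(f_1,\dots,f_m):E\to\mathbb R^m$ collect the objectives to be maximized. The following restates Definition 5 of Zuluaga et al. (2016) for equal tolerances.

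**Definition 1 ($\epsilon$-accurate Pareto set)** *A set $\hat P\subseteq E$ is $\epsilon$-accurate if*

1. *for every $x\in E$ there is $x'\in\hat P$ with $f_i(x')+\epsilon\ge f_i(x)$ for all $i$; and*
2. *there are no $x\in\hat P$ and $x'\in E$ with $f_i(x')>f_i(x)+\epsilon$ for all $i$.*

For $m=1$, this is a nonempty set of *$\epsilon$-maximizers*, that is, designs within $\epsilon$ of the maximum. Let $W=\{w\in\mathbb R^m:w_i\ge0,\ \sum_iw_i=1\}$.

**Definition 2 ($\epsilon$-accurate weighted-sum rule)** *A map $w\mapsto x_w$ from $W$ to $E$ is $\epsilon$-accurate if, for every $w\in W$, the design $x_w$ is an $\epsilon$-maximizer of $\langle w,\boldsymbol f\rangle$.*

### 2.2 Kernels and Evaluations

Let $k$ be a positive semidefinite kernel on $E$ with $k(x,x)\le1$. Let $\mathcal F_B=\{f:\|f\|_k\le B\}$ be the ball of radius $B$ in its RKHS. All objectives lie in $\mathcal F_B$, so $|f_i(x)|\le B$.

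Evaluating $x$ returns $\boldsymbol f(x)$ plus fresh $N(0,\sigma^2I_m)$ noise. Algorithms know $E$, $k$, $B$ and $\sigma$. They may be randomized and adaptive, and their computation is not restricted.

### 2.3 Problem Statement

Let $T_m(\epsilon)$ be the least $T$ for which some algorithm makes at most $T$ evaluations and, for every $\boldsymbol f\in\mathcal F_B^m$, returns an $\epsilon$-accurate Pareto set with probability at least $3/4$. Define $S_m(\epsilon)$ in the same way for weighted-sum rules. Both depend on $(E,k)$. Throughout the paper,
$$\eta=\epsilon/60 .$$

**Definition 3 (Price of multiple objectives)** *For given $B$, $\sigma$ and $\epsilon$, let*
$$R_m=\sup_{(E,k)}\frac{T_m(\epsilon)}{T_1(\eta)+\sigma^2/\epsilon^2},\qquad R_m^{\rm ws}=\sup_{(E,k)}\frac{S_m(\epsilon)}{T_1(\eta)+\sigma^2/\epsilon^2}.$$
*Let $R_m^{\rm SE}$ be the first supremum restricted to finite subsets of Euclidean spaces of any dimension, with $k(x,x')=\exp(-|x-x'|^2/2)$.*

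Numerator and denominator refer to the same design space, kernel and norm bound. The term $\sigma^2/\epsilon^2$ is the cost of measuring a single design.

## 3. The Reduction and the Hard Design Space

### 3.1 Learning from Residuals

An optimizer for $\mathcal F_B$ can be run on the error of a model as well as on an objective. Suppose $f,g\in\mathcal F_B$ and $g$ is known. Then $\pm(f-g)/2\in\mathcal F_B$. Given an observation $y$ of $f(x)$, we simulate an observation of this function by adding independent $N(0,3\sigma^2/4)$ noise to $\pm(y-g(x))/2$.

Algorithm 1 uses the optimizer to find where the model is most wrong, and corrects it there. We write $\operatorname{osc}(h)=\max_Eh-\min_Eh$, which is a seminorm.

**Algorithm 1**

*Input:* a confidence parameter $\delta\in(0,1)$, and an optimizer $\mathcal A$ that returns an $\eta$-maximizer of any $f\in\mathcal F_B$ with probability at least $3/4$.

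Set $N=\lceil B^2/\eta^2+512\log(2m/\delta)\rceil$. For each objective $f=f_i$, do the following.

1. Set $g_1=0$. For $t=1,\dots,N$:
   - Let $h_t=f-g_t$. Run $\mathcal A$ on $h_t/2$ and on $-h_t/2$, obtaining $x_t^+$ and $x_t^-$.
   - Evaluate each of these designs $\lceil2\sigma^2/\eta^2\rceil$ times. Form the empirical estimate $\hat r_t$ of $r_t=h_t(x_t^+)-h_t(x_t^-)$.
   - Let $g_{t+1}$ be the RKHS projection onto $\mathcal F_B$ of $g_t+\frac14\hat r_t\,\big(k(x_t^+,\cdot)-k(x_t^-,\cdot)\big)$.
2. Let $\hat f_i$ be an iterate with $\operatorname{osc}(\hat f_i-g_t)\le36\eta$ for more than $N/2$ indices $t\le N$. If there is none, let $\hat f_i=0$.

*Output:* the Pareto-optimal designs of $(\hat f_1,\dots,\hat f_m)$.

### 3.2 The Design Space

The construction has $K$ *blocks* of dimension $d=\max\{d_0,K^4\}$, where $d_0$ is an absolute constant. It lives in the orthogonal sum
$$\mathbb R\oplus\mathbb R^m\oplus(\mathbb R^d)^K.$$
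Let $a$ be a unit vector in the first summand. Let $z_1,\dots,z_K$ be unit vectors in the second, to be chosen later. Let $\iota_j$ embed $\mathbb R^d$ as the $j$th block.

The *code* $U_0$ is a set of at most $\lceil e^{d/64}\rceil$ unit vectors in $\mathbb R^d$. It is chosen at random and then fixed, in Lemma 3. Let $U$ be a finite set of unit vectors that contains $U_0$ and the signed basis vectors $\pm e_1,\dots,\pm e_d$. We take $U$ dense enough that
$$\max_{u\in U}\langle v,u\rangle\ge(1-\kappa)|v|\quad\text{for all }v\in\mathbb R^d,\qquad\kappa=\eta/(2B).\tag{1}$$

The design space $E$ consists of

- the *anchor* $a$;
- the *outer designs* $(\pm z_j+\iota_ju)/2$, for $j\le K$ and $u\in U$;
- the *inner designs* $\iota_ju/2$, for $j\le K$ and $u\in U_0$.

All designs have norm at most one. Each inner design is the midpoint of two outer designs, so a single linear objective never needs it.

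## 4. Sample Complexity

Our main result determines the price.

**Theorem 1** *Let $m\ge2$ and $0<\epsilon\le\min\{\sigma,B/100\}$. Then*
$$c\,m\,\frac{B^2}{\epsilon^2}\ \le\ R_m\ \le\ C\,m\Big(\frac{B^2}{\epsilon^2}+\log m\Big).$$
*The lower bound is attained by the linear kernel on a design space of dimension polynomial in $m$ and $B/\epsilon$. For $m=2$, it holds even if $f_2$ is known to the algorithm and takes only four values, so that $\boldsymbol f(E)$ has at most four maximal points.*

### 4.1 Proof Outline

For the upper bound, each correction of an error of order $\epsilon$ reduces $\|f-g_t\|_k^2$ by order $\epsilon^2$. This quantity starts at no more than $B^2$, so most iterates are accurate (Lemmas 1 and 2).

For the lower bound, we measure costs in units of $\sigma^2/\epsilon^2$. With one objective, the value of a block is determined by its offset and the Euclidean norm of its parameter. Estimating a norm is much cheaper than learning a vector. One can therefore compare all blocks and learn only the best, at total cost $O(d^2)$ (Lemma 4).

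With two objectives, opposite coefficients on the offset make every outer design poor in one of them. The question is then whether some inner design beats the anchor in some objective. This depends on whether a block parameter points along a codeword, which its norm does not reveal. Answering the question costs $\Omega(d^2)$ per block, even adaptively (Lemma 3).

Each block uses $O(\epsilon^2)$ of the squared norm of one objective. Hence $m$ objectives can support $K$ of order $mB^2/\epsilon^2$ blocks, and the costs of these blocks add up (Lemma 5).

### 4.2 Bounds for the Squared Exponential Kernel

The gap also occurs for the kernel used in the explicit bounds and experiments of Zuluaga et al. (2016).

**Theorem 2** *There is an absolute constant $c_0>0$ such that, for $m\ge2$ and $0<\epsilon\le\min\{\sigma,c_0B\}$,*
$$R_m^{\rm SE}\ge c\,m\,B/\epsilon .$$
*The design space has dimension polynomial in $m$ and $B/\epsilon$.*

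The proof shrinks the design space until the nonlinear part of every $f\in\mathcal F_B$ is negligible. This leaves room for order $mB/\epsilon$ blocks.

### 4.3 Bounds for Weighted Sums

**Theorem 3** *Let $m\ge2$ and $a_m=\min\{(m-1)/2,\,2\}$. For $0<\epsilon\le\min\{\sigma,c_mB\}$,*
$$c_m\,(B/\epsilon)^{a_m}\ \le\ R_m^{\rm ws}\ \le\ C_m\,(B/\epsilon)^{a_m}\log^2(B/\epsilon).$$
*For $m\ge5$, the logarithmic factor can be omitted.*

The upper bound applies to every design space, including the one in Theorem 1. Dividing the two bounds shows what it can cost to go beyond weighted sums.

**Corollary 1** *Let $m\in\{2,3,4\}$ and $0<\epsilon\le\min\{\sigma,cB\}$. There is a design space with the linear kernel on which*
$$T_m(\epsilon)\ \ge\ c\,\frac{(B/\epsilon)^{(5-m)/2}}{\log^2(B/\epsilon)}\,\Big(S_m(\epsilon)+\frac{\sigma^2}{\epsilon^2}\Big).$$

## 5. Discussion

### 5.1 Consequences for Pareto Active Learning

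An algorithm that, with probability at least $3/4$, stops within $T$ evaluations and answers correctly can be cut off at $T$. The lower bounds therefore cover guarantees of the kind given for ε-PAL. They hold whatever the confidence regions, sampling rule and discarding rule are.

Algorithm 1 uses only one coordinate of each evaluation, while the lower bound allows all $m$ to be used. On the hard design spaces, with $\log m\le B^2/\epsilon^2$, observing all objectives at once thus saves at most a constant factor.

### 5.2 Assumptions

Replacing $60$ in the definition of $\eta$ by a larger constant changes only the constants in the theorems. The lower bounds also hold with $T_1(\epsilon)$ in the denominator, since $T_1(\epsilon)\le T_1(\eta)$. We do not prove upper bounds for that variant.

We use the Gaussian observation model of Section 2.4 of Zuluaga et al. (2016), whose main theorem is stated for bounded noise. Our hard design spaces have exponentially many designs in $d$. The results therefore agree with the logarithmic dependence on $m$ in bounds that also contain $\log|E|$.

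### 5.3 Remaining Gaps

We do not know whether the term $m\log m$ in Theorem 1 or the logarithms in Theorem 3 are needed. For the squared exponential kernel and fixed $m$, we show only that the exponent of $B/\epsilon$ lies between one and two.

## 6. Related Work

### 6.1 Pareto Set Identification

Nika et al. (2025) extend ε-PAL to compact metric spaces under a Gaussian process prior. Auer et al. (2016) give gap-dependent bounds for unrelated arms. Kim et al. (2023) and Kone et al. (2025) treat linear models. Their lower bounds have the same form as those for one objective, with Pareto gaps in place of ordinary gaps.

Cheu et al. (2018) study skyline identification, which corresponds to unrelated arms with a known second objective. They show that it can cost a factor $\log(1/\epsilon)$ more than finding one good arm. Theorem 1 gives a polynomial gap for kernels and identifies the largest possible one.

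Guan and Xu (2026) show that Pareto regret can have the same leading order as single-objective regret. Xue et al. (2026) study instances on which more objectives make identification easier. These criteria differ from the minimax cost considered here.

### 6.2 Single-Objective Linear Bandits

Maiti et al. (2026) show that adaptivity saves a polynomial factor on a union of orthogonal balls. Their algorithm estimates the norm of each block and then learns one block. Our outer designs and Lemma 4 adapt this construction, with a cruder norm estimator. Their separation concerns non-adaptive algorithms for one objective. The offsets, inner designs and anchor are what let us defeat adaptive algorithms for several objectives under a norm bound.

Estimation of the optimal value of a linear bandit is studied in arXiv:2612.11476. Lemma 3, which we use as a tool, is a lower bound for a problem of this type. The use of a random set as a hard property follows Goldreich et al. (1998). The likelihood truncation in the proof comes from the theory of channel resolvability (Han and Verdú, 1993).

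### 6.3 Reductions and Scalarization

Repeatedly finding and correcting a large residual is an old idea. The closest use we know is by Gupta et al. (2011), who reduce answering all statistical queries in a class to agnostic learning. The majority selection in Algorithm 1 is due to Nemirovski and Yudin (1983). Our contribution is to apply these ideas to Pareto sets and to prove that the resulting overhead is unavoidable.

Diakonikolas and Yannakakis (2008) study the convex Pareto sets that a weighted-sum oracle can produce. The exponent $(m-1)/2$ and the covering idea in Lemma 7 come from the approximation of convex bodies (Dudley, 1974; Bronshtein and Ivanov, 1975). Lemma 8 is a noise-tolerant sandwich algorithm in the tradition of Rote (1992) and Lotov et al. (2004).

## 7. Conclusions

Under the assumptions of Theorem 1 and for $\log m\le B^2/\epsilon^2$, an $\epsilon$-accurate Pareto set costs $\Theta(mB^2/\epsilon^2)$ times the single-objective baseline in the worst case. A simple reduction achieves this factor. For up to four objectives, optimizing all weighted sums has a polynomially smaller price. The designs that weighted sums miss can therefore account for almost all of the sampling cost.

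## Appendix A. Theoretical Analysis

Theorem 1 follows from Lemmas 1 to 5. Theorem 2 also uses Lemma 6, and Theorem 3 uses Lemmas 7 to 9. We assume $\epsilon\le\min\{\sigma,B/100\}$ throughout.

**Lemma 1** *Suppose $\operatorname{osc}(f_i-\hat f_i)\le\epsilon$ for all $i$. Then the Pareto-optimal designs of $\hat{\boldsymbol f}$ form an $\epsilon$-accurate Pareto set for $\boldsymbol f$. Moreover, maximizing $\langle w,\hat{\boldsymbol f}\rangle$ gives an $\epsilon$-accurate weighted-sum rule.*

**Proof** For all $x,x'$ and $i$, the differences $f_i(x')-f_i(x)$ and $\hat f_i(x')-\hat f_i(x)$ are within $\epsilon$ of each other. Under $\hat{\boldsymbol f}$, every $x$ is weakly dominated by a Pareto-optimal $x'$, which gives condition 1. If $f_i(x')>f_i(x)+\epsilon$ for all $i$, then $\hat f_i(x')>\hat f_i(x)$ for all $i$, so $x$ is not returned. This gives condition 2. The last claim follows from $\operatorname{osc}\langle w,\boldsymbol f-\hat{\boldsymbol f}\rangle\le\epsilon$. ∎

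**Lemma 2** *With probability at least $1-\delta$, Algorithm 1 achieves $\operatorname{osc}(f_i-\hat f_i)\le54\eta$ for all $i$.*

**Proof** Fix an objective. The errors $\xi_t=\hat r_t-r_t$ are independent centered Gaussians of variance at most $\eta^2$. The function $k(x_t^+,\cdot)-k(x_t^-,\cdot)$ has norm at most $2$, and its inner product with $h_t$ is $r_t$. Projection onto $\mathcal F_B$ does not increase the distance to $f$. Hence
$$\|h_{t+1}\|_k^2\le\|h_t\|_k^2-\tfrac12r_t\hat r_t+\tfrac14\hat r_t^2=\|h_t\|_k^2-\tfrac14(r_t^2-\xi_t^2).$$
By the chi-square tail bound, $\sum_t\xi_t^2\le2N\eta^2$ except with probability $e^{-N/8}$. In that case,
$$\sum_tr_t^2\le4B^2+2N\eta^2\le6N\eta^2,$$
so fewer than $N/32$ indices have $r_t>14\eta$.

Given the past, both runs of $\mathcal A$ in round $t$ succeed with probability at least $9/16$. When they do, $r_t\ge\operatorname{osc}(h_t)-4\eta$. By the Azuma–Hoeffding inequality, this happens in at least $17N/32$ rounds, except with probability $e^{-N/512}$.

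Thus more than $N/2$ iterates are *good*, meaning that $\operatorname{osc}(h_t)\le18\eta$. Every good iterate qualifies in step 2. Every qualifying iterate is within $36\eta$ of a good one, because two majorities intersect. The failure probability over all objectives is at most $2me^{-N/512}\le\delta$. ∎

We next choose the code. Fix a scale $s>0$ and an unknown $v\in\mathbb R^d$. A *query* is a vector $u$ with $|u|\le1$. Its answer is $s\langle v,u\rangle$ plus fresh $N(0,\sigma^2)$ noise. Let $\pi=N(0,I_d/d)$ and $M=\lceil e^{d/64}\rceil$.

**Lemma 3** *For every $d\ge d_0$ there are nonzero $b_1,\dots,b_M\in\mathbb R^d$ with the following properties. Let $\pi'$ be their empirical distribution, and let $U_0=\{b_l/|b_l|:l\le M\}$.*

*(a) Under either $\pi$ or $\pi'$, the event $|v|\notin[3/4,2]$ has probability at most $e^{-d/200}$. Under $\pi$, the same bound holds for the event $\max_{u\in U_0}\langle v,u\rangle>1/4$.*

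*Now consider any randomized adaptive procedure that makes at most $n=10^{-4}d^2\sigma^2/s^2$ queries.*

*(b) Every event $A$ determined by its transcript satisfies $\Pr_{v\sim\pi'}(A)\ge\Pr_{v\sim\pi}(A)-1/8$.*

*(c) If it outputs a unit vector $\hat u$, then $\Pr_{v\sim\pi}(\langle v,\hat u\rangle\ge1/2)\le1/8$.*

**Proof** Let $\mathcal Q$ be the class of sets $\{p>0\}$, where $p$ is a polynomial of degree at most two on $\mathbb R^d$. Its VC dimension is at most $(d+1)(d+2)/2$, the dimension of this space of polynomials.

For a class of VC dimension $V$, the empirical distribution of $M$ independent points has expected uniform deviation at most $C\sqrt{V/M}$ (Vershynin, 2018, Theorem 8.3.23). Drawing the $b_l$ from $\pi$, we can therefore fix a realization with
$$D:=\sup_{Q\in\mathcal Q}|\pi'(Q)-\pi(Q)|\le Cd\,e^{-d/128}.$$

Chi-square tail bounds give $\pi(|v|\notin[3/4,2])\le2e^{-d/16}$. This event is a union of two members of $\mathcal Q$, so its probability under $\pi'$ is larger by at most $2D$. A union bound gives $\pi(\max_{U_0}\langle v,u\rangle>1/4)\le Me^{-d/32}$. This proves (a) for large $d_0$.

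Let $\omega$ be the transcript, consisting of the internal randomness, the queries $u_t$ and the answers $y_t$. Let $\mu$ be its law when $v=0$. For general $v$, its density with respect to $\mu$ is
$$L(v,\omega)=\exp\Big(\sigma^{-2}\sum_t\big(sy_t\langle v,u_t\rangle-\tfrac12s^2\langle v,u_t\rangle^2\big)\Big).$$
Put $Z(\omega)=\int L(v,\omega)\,d\pi(v)$ and $\Lambda=e^{d/256}$.

Suppose $v\sim\pi$. Given any past, $v$ is Gaussian with covariance at most $I_d/d$. Each answer therefore adds at most $\frac12\log(1+s^2/(d\sigma^2))$ to the mutual information between $v$ and the transcript. Hence
$$\mathbb E\log(L/Z)=I(v;\omega)\le\frac{ns^2}{2d\sigma^2}=\frac d{20000}.$$
The negative part of $\log(L/Z)$ has mean at most $\mathbb E[Z/L]=1$. Markov's inequality, applied to the positive part, gives
$$\Pr_\pi(L>\Lambda Z)\le\frac{256}{d}\Big(\frac d{20000}+1\Big)\le\frac1{16}\tag{2}$$
for large $d_0$.

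For each fixed $\omega$, the function $\log L(\cdot,\omega)$ is quadratic, however the queries were chosen. All sets $\{v:L(v,\omega)>t\}$ thus belong to $\mathcal Q$, and
$$\int L\,d\pi'\ge\int_0^{\Lambda Z}\pi'(L>t)\,dt\ge\int\min\{L,\Lambda Z\}\,d\pi-\Lambda ZD.$$
Integrating over $\omega\in A$ against $\mu$ gives
$$\Pr_{\pi'}(A)\ge\Pr_\pi(A)-\Pr_\pi(L>\Lambda Z)-\Lambda D.$$
Since $\Lambda D\le1/16$ for large $d_0$, this proves (b).

Finally, $\pi(\langle v,u\rangle\ge1/2)\le e^{-d/8}$ for each fixed unit vector $u$. Therefore
$$\Pr_\pi\big(\langle v,\hat u\rangle\ge1/2,\ L\le\Lambda Z\big)\le\Lambda e^{-d/8}\int Z\,d\mu\le\tfrac1{16}.$$
Together with (2), this proves (c). ∎

We enlarge $d_0$ so that $2de^{-d/200}\le1/32$ for all $d\ge d_0$. In Lemmas 4 to 6, $E$ is the design space of Section 3.2, and $\theta_j\in\mathbb R^d$ denotes the $j$th block of a vector $\theta$.

Put $\alpha=\eta/20$ and $x_{j,l}^\pm=(z_j\pm\iota_je_l)/2$. For $f:E\to\mathbb R$, define
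$$\theta'_j=\big(f(x_{j,l}^+)-f(x_{j,l}^-)\big)_{l\le d}\in\mathbb R^d.$$
We call $f$ *nearly linear* if there are $b\in\mathbb R$ and $\theta$ with $|\theta|\le B$ such that
$$|f(x)-b-\langle\theta,x\rangle|\le\alpha\ \text{ for all }x\in E,\qquad|\theta'_j-\theta_j|\le2\alpha\ \text{ for all }j.\tag{3}$$
For the linear kernel, every $f\in\mathcal F_B$ satisfies (3) with both errors equal to zero.

**Lemma 4** *For any unit vectors $z_j$, there is an algorithm that uses at most $Cd^2\sigma^2/\epsilon^2$ evaluations and returns an $\eta$-maximizer of every nearly linear $f$ with probability at least $3/4$.*

**Proof** Let $V_j=(|\langle\theta,z_j\rangle|+|\theta_j|)/2$. Every design $x$ of block $j$ has $\langle\theta,x\rangle\le V_j$.

*Comparing blocks.* For each $j$, use repeated evaluations to obtain independent $Y,Y'\sim N(\theta_j',\nu I_d)$ with $\nu\le\alpha^2/(100K\sqrt d)$. Write $r=|\theta'_j|$. Then $\langle Y,Y'\rangle$ has mean $r^2$ and variance
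$$2\nu r^2+d\nu^2\le(\alpha r+\alpha^2)^2/(50K).$$
By Chebyshev's inequality, it is within $\alpha r+\alpha^2$ of $r^2$ except with probability $1/(50K)$. The square root of its positive part is then within $2\alpha$ of $r$, and so within $4\alpha$ of $|\theta_j|$.

Also estimate $f((z_j+\iota_je_1)/2)-f((-z_j+\iota_je_1)/2)$ to within $\alpha$, with failure probability $1/(50K)$. By (3), this gives $\langle\theta,z_j\rangle$ to within $3\alpha$.

All $V_j$ are now known to within $3.5\alpha$. The block $j^*$ with the largest estimate satisfies $V_{j^*}\ge\max_jV_j-7\alpha$. The cost is $O(K^2d^{3/2}\sigma^2/\alpha^2)$, which is $O(d^2\sigma^2/\epsilon^2)$ because $d\ge K^4$.

*Learning one block.* Estimate each coordinate of $\theta'_{j^*}$ with variance at most $\alpha^2/(50d)$, at total cost $O(d^2\sigma^2/\epsilon^2)$. Except with probability $1/50$, the estimate $\hat\theta$ is within $\alpha$ of $\theta'_{j^*}$, and so within $3\alpha$ of $\theta_{j^*}$. Let $\hat u$ maximize $\langle\hat\theta,u\rangle$ over $U$. By (1),
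$$\langle\theta_{j^*},\hat u\rangle\ge|\theta_{j^*}|-\kappa B-6\alpha.$$

*Final choice.* One of the three designs $a$ and $(\pm z_{j^*}+\iota_{j^*}\hat u)/2$ is within $10\alpha+\kappa B/2$ of the maximum of $\langle\theta,\cdot\rangle$. Measure $f$ at all three to within $\alpha$, with failure probability $1/50$, and return the best. By (3), the total loss is at most $14\alpha+\kappa B/2\le\eta$.

The failure probabilities sum to $4/50$. Rounding the sample sizes costs only a constant factor, since $\sigma\ge\epsilon$. ∎

**Lemma 5** *Let $m\ge2$, $B'\ge100\epsilon$ and $q=\lfloor B'^2/(2048\epsilon^2)\rfloor$. Build $E$ with $1\le K\le mq$ and $z_1=\dots=z_K=z$. Suppose that, for some fixed $\lambda:E\to[0.99,1]$, the class $\mathcal F_B$ contains every function $x\mapsto\lambda(x)\langle\theta,x\rangle$ with $|\theta|\le B'$. Then*
$$T_m(\epsilon)\ge cKd^2\sigma^2/\epsilon^2.$$

**Proof** Partition the blocks into sets $J_1,\dots,J_m$, possibly empty, each of size at most $q$. Given $v_1,\dots,v_K\in\mathbb R^d$, let $f_i(x)=\lambda(x)\langle\theta^{(i)},x\rangle$, where
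$$\theta^{(i)}=4\epsilon\,a+(-1)^i\,64\epsilon\,z+16\epsilon\sum_{j\in J_i}\iota_jv_j.$$
Suppose $|v_j|\le2$ for all $j$. Then $|\theta^{(i)}|^2\le4112\epsilon^2+1024q\epsilon^2\le B'^2$, so the instance is admissible. Its values are as follows.

- The anchor has a value in $[3.96\epsilon,4\epsilon]$ in every objective.
- An inner design $x=\iota_ju/2$ with $j\in J_i$ has value $8\epsilon\lambda(x)\langle v_j,u\rangle$ in objective $i$, and value $0$ in the others.
- Every outer design has value at most $0.99(-32\epsilon+16\epsilon)<-15\epsilon$ in objective $1$ or objective $2$.

Fix an algorithm that makes at most $T$ evaluations and succeeds with probability at least $3/4$ on every admissible instance. Let $G$ be the event that its output contains no inner design.

*No planted codeword.* Under $P_0$, the $v_j$ are independent with law $\pi$. By Lemma 3(a), except with probability $1/32$, we have $|v_j|\le2$ and $\langle v_j,u\rangle\le1/4$ for all $j$ and all $u\in U_0$. All inner designs then have values at most $2\epsilon$. The anchor beats each of them by more than $\epsilon$ in every objective. By condition 2 of Definition 1,
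$$P_0(G)\ge3/4-1/32.$$

*One planted codeword.* Under $P_j$, the vector $v_j$ has law $\pi'$ instead. Except with probability $1/32$, all $K$ vectors have norm in $[3/4,2]$. The inner design $\iota_jv_j/(2|v_j|)$ then has value at least $5.94\epsilon$ in one objective and $0$ in the others. Neither the anchor nor an outer design covers it in the sense of condition 1. Hence
$$P_j(G)\le1/4+1/32.$$

*Comparison.* Let $N_j$ count the evaluations of designs in block $j$, and choose $j$ with $\mathbb E_0N_j\le T/K$. Let $n$ be as in Lemma 3 with $s=16\epsilon$, and let $A=G\cap\{N_j\le n\}$.

A procedure with query access to $v_j$ can decide $A$ with at most $n$ queries. It draws the other vectors itself and simulates the algorithm, stopping if $N_j$ would exceed $n$. Only evaluations in block $j$ depend on $v_j$, and only in one objective. The noise coordinates are independent, so each such evaluation needs just the single query $\lambda(x)x_j$, where $x_j$ is the $j$th block of $x$.

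Lemma 3(b) and Markov's inequality now give
$$\frac14+\frac1{32}\ge P_j(A)\ge P_0(A)-\frac18\ge\frac34-\frac1{32}-\frac{T}{Kn}-\frac18.$$
Thus $T\ge Kn/4$. ∎

**Proof of Theorem 1** Run Algorithm 1 with $\delta=1/4$ and an optimizer that uses $T_1(\eta)$ evaluations. Since $54\eta\le\epsilon$, Lemmas 1 and 2 give
$$\max\{T_m(\epsilon),S_m(\epsilon)\}\le2mN\big(T_1(\eta)+\lceil2\sigma^2/\eta^2\rceil\big).\tag{4}$$
This proves the upper bound.

For the lower bound, take the linear kernel, $\lambda=1$, $B'=B$ and $K=mq$. Lemma 4 gives $T_1(\eta)\le Cd^2\sigma^2/\epsilon^2$. Lemma 5 then gives $R_m\ge cK$, and $K$ is of order $mB^2/\epsilon^2$. The dimension is $1+m+Kd$.

For the last claim, take $m=2$, $K=q$ and $J_2=\emptyset$. Then $f_2$ is the same in all instances and takes the values $0$, $4\epsilon$ and $\pm32\epsilon$. ∎

**Lemma 6** *Let $\zeta^2=\alpha/B$ and $k(x,x')=\exp(-\zeta^2|x-x'|^2/2)$ on $E$. Every $f\in\mathcal F_B$ is nearly linear. Moreover, $\mathcal F_B$ contains $x\mapsto e^{-\zeta^2|x|^2/2}\langle\theta,x\rangle$ whenever $|\theta|\le\zeta B$.*

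**Proof** The kernel has the feature map
$$\Phi(x)=e^{-\zeta^2|x|^2/2}\bigoplus_{p\ge0}\frac{(\zeta x)^{\otimes p}}{\sqrt{p!}}.$$
The class $\mathcal F_B$ consists of the functions $\langle F,\Phi(\cdot)\rangle$ with $F=(F_0,F_1,\dots)$ and $\|F\|\le B$. Taking $F_1=\theta/\zeta$ and all other components zero proves the second claim.

Let $\Psi(x)=\Phi(x)-(1,\zeta x,0,\dots)$ and $t=\zeta^2|x|^2$. Using $e^{-t/2}\ge1-t/2$, we get
$$\|\Psi(x)\|^2=2+t-2(1+t)e^{-t/2}\le t^2\le\zeta^4.$$
So the first part of (3) holds with $b=F_0$ and $\theta=\zeta F_1$.

Fix $j$. The $l$th coordinate of $\theta'_j-\theta_j$ is $\langle F,D_l\rangle$, where $D_l=\Psi(x_{j,l}^+)-\Psi(x_{j,l}^-)$ has norm at most $2\zeta^2$. Reflecting the coordinate $\iota_je_l$ induces an isometry of the feature space. This isometry sends $D_l$ to $-D_l$ and fixes $D_{l'}$ for $l'\ne l$. The $D_l$ are therefore orthogonal, and Bessel's inequality gives $|\theta'_j-\theta_j|\le2\zeta^2B=2\alpha$. ∎

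**Proof of Theorem 2** The kernel in Lemma 6 is the kernel of Definition 3 on the rescaled set $\zeta E$. Put $B'=\zeta B$, so that $B'^2=B\epsilon/1200$. For small $c_0$, we have $B'\ge100\epsilon$ and $e^{-\zeta^2/2}\ge0.99$. Apply Lemmas 4 and 5 with $K=mq$, which is of order $mB/\epsilon$. ∎

We turn to weighted sums, first on an arbitrary design space. Let $H(w)=\max_x\langle w,\boldsymbol f(x)\rangle$. Call a pair $(w,y)\in W\times[-B,B]^m$ *$\tau$-tangent* if
$$\langle w,y\rangle\ge H(w)-3\tau\qquad\text{and}\qquad\langle w',y\rangle\le H(w')+3\tau\ \text{ for all }w'\in W.$$

**Lemma 7** *For $0<\tau\le2B$, the $\tau$-tangent pairs can be split into at most $C_m(B/\tau)^{(m-1)/2}$ classes, so that $|\langle w,y-y'\rangle|\le\tau/4$ whenever $(w,y)$ and $(w',y')$ are in the same class.*

**Proof** Any two tangent pairs satisfy
$$\langle w,y-y'\rangle\ge-6\tau.\tag{5}$$
Let $\bar y$ be the projection of $y$ orthogonal to $(1,\dots,1)$. Adding (5) to its counterpart with the pairs exchanged gives $\langle w-w',\bar y-\bar y'\rangle\ge-12\tau$.

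The points $\bar y+Bw$ lie in an affine hyperplane and have norm at most $(\sqrt m+1)B$. Split them into at most $C_m(B/\tau)^{(m-1)/2}$ cells of diameter at most $\sqrt{B\tau}$. For two pairs in one cell,
$$|\bar y-\bar y'|^2+B^2|w-w'|^2\le B\tau+24B\tau.$$
Each cell can thus be split into $C_m$ parts on which $(\bar y,Bw)$ has diameter at most $\sqrt{B\tau}/4$.

Fix a pair $(w_0,y_0)$ in a part. Any two pairs in this part satisfy $|\langle w-w_0,y-y'\rangle|\le\tau/16$. With (5), this gives $-7\tau\le\langle w_0,y-y_0\rangle\le6\tau$. Split the part into $104$ classes on which $\langle w_0,y\rangle$ varies by at most $\tau/8$. Within a class, $|\langle w,y-y'\rangle|\le\tau/8+\tau/16$. ∎

**Lemma 8** *For every $(E,k)$ and $m\ge2$,*
$$S_m(\epsilon)\le C_m(B/\epsilon)^{(m-1)/2}\log^2(B/\epsilon)\,\big(T_1(\eta)+\sigma^2/\epsilon^2\big).$$

**Proof** A *probe* at $w$ returns a design $x$ and a vector $p\in[-B,B]^m$. It succeeds if
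$$\|p-\boldsymbol f(x)\|_\infty\le\eta\qquad\text{and}\qquad\langle w,p\rangle\ge H(w)-2\eta.$$
We implement a probe with failure probability $\delta'$ as follows. The function $\langle w,\boldsymbol f\rangle$ lies in $\mathcal F_B$, and we can observe it with noise variance exactly $\sigma^2$ by adding noise. Run the optimizer on it $\ell=\lceil\log(2/\delta')\rceil$ times. Evaluate each output $\lceil2\sigma^2\eta^{-2}\log(4m\ell/\delta')\rceil$ times, and clip the averages to $[-B,B]^m$. Return the empirically best output together with its average.

Probe an arbitrary $w_1$, obtaining $(x_1,p_1)$. For $t\ge2$, define
$$O_t=\{y\in[-B,B]^m:\langle w_s,y\rangle\le\langle w_s,p_s\rangle+2\eta\text{ for all }s<t\},$$
$$\Gamma_t=\max_{w\in W,\ y\in O_t}\Big(\langle w,y\rangle-\max_{s<t}\langle w,p_s\rangle\Big).$$
If $\Gamma_t\le16\eta$, stop and map each $w$ to the $x_s$ with the largest $\langle w,p_s\rangle$. Otherwise take a maximizing pair $(w_t,y_t)$ and probe $w_t$, obtaining $(x_t,p_t)$.

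Suppose all probes succeed. Then $\boldsymbol f(E)\subseteq O_t$, so the returned rule loses at most $17\eta\le\epsilon$. The gaps $\Gamma_t$ are non-increasing and at most $2B$.

Fix $\tau=2^i\cdot16\eta<2B$ with $i\ge0$, and consider the steps with $\tau<\Gamma_t\le2\tau$. The pair $(w_t,p_t)$ is $\tau$-tangent by the definition of a probe. The pair $(w_t,y_t)$ is also $\tau$-tangent, since $\langle w_t,y_t\rangle\ge H(w_t)$ and $\langle w',y_t\rangle\le\Gamma_t+H(w')+\eta$ for all $w'$.

Call such a step *cutting* if $\langle w_t,y_t-p_t\rangle\ge\tau/2$, and consider two steps $s<t$.

- If both are cutting, then $y_t\in O_t$ gives $\langle w_s,y_s-y_t\rangle\ge\tau/2-2\eta>\tau/4$. So $(w_s,y_s)$ and $(w_t,y_t)$ lie in different classes of Lemma 7.
- If neither is cutting, then $\langle w_t,p_t-p_s\rangle>\Gamma_t-\tau/2>\tau/4$. So $(w_s,p_s)$ and $(w_t,p_t)$ lie in different classes.

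There are therefore at most $2C_m(B/\tau)^{(m-1)/2}$ steps at level $\tau$. Summing over $i$, the procedure stops after fewer than $N'$ probes, for some integer $N'\le C_m(B/\epsilon)^{(m-1)/2}$. Cut it off at $N'$ probes and take $\delta'=1/(4N')$. ∎

**Lemma 9** *For $m\ge2$ and $\epsilon\le B/(256\sqrt m)$, we have $R_m^{\rm ws}\ge c_m(B/\epsilon)^{a_m}$.*

**Proof** Put $\Delta^2=256\sqrt m\,\epsilon/B\le1$. The nonnegative part of the unit sphere in $\mathbb R^m$ contains at least $c_m\Delta^{-(m-1)}$ points at mutual distance at least $\Delta$. Choose $z_1,\dots,z_K$ among them, with $K$ as large as possible subject to $K\le B^2/(2048\epsilon^2)$. Then $K\ge c_m(B/\epsilon)^{a_m}$.

Use the design space of Section 3.2 with the linear kernel. Let $o_1,\dots,o_m$ be the standard basis of its second summand. Draw $v_1,\dots,v_K$ independently from $\pi$, and set
$$f_i(x)=\Big\langle\tfrac B2\,o_i+16\epsilon\sum_j\iota_jv_j,\ x\Big\rangle.$$
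Except with probability $1/32$, all $|v_j|$ lie in $[3/4,2]$. We assume this, so that $\|f_i\|_k^2\le B^2/4+1024K\epsilon^2\le B^2$.

Let $w_j=z_j/\|z_j\|_1$. A design with offset component $z/2$ and block component $\iota_lu/2$ has weighted value
$$\tfrac B4\langle w_j,z\rangle+8\epsilon\langle v_l,u\rangle.$$
For the anchor, both terms are zero. For every $z\in\{0,\pm z_1,\dots,\pm z_K\}$ other than $z_j$, we have $\langle w_j,z_j-z\rangle\ge\Delta^2/(2\sqrt m)$. Such an offset loses at least $32\epsilon$ in the first term, while the second term is at most $16\epsilon$.

Every $\epsilon$-maximizer for $w_j$ is therefore of the form $(z_j+\iota_j\hat u)/2$. By (1), it satisfies
$$\langle v_j,\hat u\rangle\ge(1-\kappa)|v_j|-1/8\ge1/2.$$
For each $j$, a correct algorithm finds such a $\hat u$ with probability at least $3/4-1/32$.

Suppose it makes at most $T$ evaluations. Choose $j$ with $\mathbb EN_j\le T/K$, where $N_j$ counts the evaluations in block $j$. All $m$ objectives now depend on $v_j$, so each of these evaluations is simulated by $m$ queries at scale $s=16\epsilon$. Stop the simulation if $mN_j$ would exceed $n$. Lemma 3(c) and Markov's inequality give
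$$\frac34-\frac1{32}\le\frac18+\frac{mT}{Kn}.$$
Hence $S_m(\epsilon)\ge c_mKd^2\sigma^2/\epsilon^2$, and Lemma 4 completes the proof. ∎

**Proof of Theorem 3** The lower bound is Lemma 9. The upper bound follows from Lemma 8 for $m\le4$ and from (4) for $m\ge5$. ∎
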